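\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\Fb}{\bar F}
\newcommand{\Hb}{\bar H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\renewcommand{\P}{{\rm P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\SC}{\mathscr{S}}
\newcommand{\rt}{\tilde r}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{Stochastic comparisons of interdependent heterogeneous portfolios: conditions for Hoeffding's convexity and single-crossing theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_i=I_iX_i$, $i=1,\ldots,n$, be the claims of a portfolio, where the severities $X_i$ are linked by one copula and, independently, the occurrence indicators $I_i$ by another. For independent trials, Hoeffding showed that heterogeneity lowers the number of successes in the convex order, and that its tail crosses the binomial tail only once. We prove dependent versions of both results, each with a converse.

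First, let both copulas be exchangeable and positively dependent through stochastic ordering (PDS), and let the policies be ranked alike by occurrence probability and by severity. Then heterogeneity, measured by majorization, raises the expectation of every symmetric, increasing, left-continuous submodular function of the claims. In particular it raises the largest claims, while the aggregate claim, if integrable, stays below that of the homogenized portfolio in the convex order. Conversely, a severity copula for which the full comparison always holds must be exchangeable and PDS.

Second, for one-factor copulas built from a smooth, stochastically ordered family, we prove that a Maclaurin-type chain of inequalities holds for all $n$ and all factor distributions if and only if the hazard rate and the reversed hazard rate of the family are totally positive of order two. This covers the equicorrelated Gaussian copulas with correlation in $[0,1)$ and all completely monotone Archimedean copulas. With independent and equally likely occurrences, it gives a single-crossing comparison of all the order statistics with those of any homogeneous portfolio having the same copula.
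\end{abstract}

\section{Introduction}

Consider $n$ policyholders over one insurance period. The $i$th of them reports a claim when a Bernoulli variable $I_i$ with mean $p_i$ equals one, and the claim then has a severity $X_i$ with distribution function $F_i$. The insurer pays $Y_i=I_iX_i$. A basic question of risk theory is how the differences among the $p_i$'s and among the $F_i$'s affect the number of claims, the aggregate claim and the largest claims. In particular, one wants to know whether it is prudent to replace the portfolio by $n$ copies of its average policy.

For independent risks the answers go back to Hoeffding \cite{hoe}. He proved that the number of successes in independent trials is smaller in the convex order than the binomial variable with the same mean, and that the two distribution functions cross only once. Versions with majorization are due to Karlin and Novikoff \cite{kn} and Gleser \cite{gle}. Ma \cite{ma} treated order statistics, and Frostig \cite{fro} and Denuit and Frostig \cite{df} treated aggregate claims. Meyer and Strulovici \cite{ms} extended the convexity theorem to all symmetric supermodular functions of independent, stochastically ordered, finitely supported variables.

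Claims caused by a common event are dependent. Nadeb, Torabi and Dolati \cite{ntd}, whose paper is our starting point, linked the severities by a copula and gave conditions under which heterogeneity raises the larger of two claims. Later results on extreme claims under dependence include those of Zhang, Cai and Zhao \cite{zcz}, Torrado and Navarro \cite{tn} and Panja et al.\ \cite{pan}. Zhang, Li and Cheung \cite{zlc} studied the effect of unequal scale parameters on the aggregate claim. For Archimedean copulas, Arab, Hadjikyriakou and Oliveira \cite{aho} compare the two extreme order statistics by majorization, and the intermediate ones by monotonicity in the parameters. The closest general theorem for a fixed copula is that of M\"uller and Scarsini \cite{msc}: under a conditionally increasing copula, enlarging each margin in the convex order enlarges the vector in the directionally convex order. There each policy keeps its mean, whereas a change of heterogeneity moves risk from one policy to another.

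We ask for which dependence structures Hoeffding's two theorems remain true. The answers for the two theorems are different.

For the convexity theorem, taken in the strong form of Meyer and Strulovici, the copula must be exchangeable and PDS, and this is also sufficient (Theorem \ref{char}). The sufficiency holds for every $n$, with unequal and dependent occurrences and without parametric assumptions, provided that the occurrence copula is also exchangeable and PDS and that the more heterogeneous portfolio can be ranked by riskiness (Theorem \ref{main}). This single inequality compares the largest claim, the sum of the $k$ largest claims, the retained loss and the aggregate claim (Theorem \ref{act}). The restriction on the copula matters in practice: under a Student $t$ copula, homogenization can understate even the variance of the aggregate claim (Example \ref{ext}).

For the crossing theorem PDS is not enough. We consider one-factor copulas built from a smooth, stochastically ordered family. We show that single crossing against every homogeneous portfolio, for all $n$ and all factor distributions, is equivalent to a relative ageing property of the family (Theorem \ref{chain}). The families behind the equicorrelated Gaussian copulas with correlation in $[0,1)$ and the completely monotone Archimedean copulas have this property. For these copulas, with arbitrary margins and independent, equally likely occurrences, stochastic dominance over a homogeneous portfolio at one order statistic therefore passes to all the higher ones (Theorem \ref{os}).

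Section \ref{s2} collects definitions and auxiliary lemmas. Section \ref{s3} contains the theorems, their proofs and examples.

\section{Basic definitions and prerequisites}\label{s2}

Throughout, $n\ge2$ and $\R_+=[0,\infty)$, and the words increasing and decreasing are meant in the weak sense. We write $\Fb=1-F$. For a vector $\bs y$, the increasing and decreasing arrangements are $y_{1:n}\le\cdots\le y_{n:n}$ and $y_{[1]}\ge\cdots\ge y_{[n]}$, and $\bs y_{-i}$ is $\bs y$ without its $i$th coordinate.

\begin{definition}
We write $X\le_{\rm st}Y$, $X\le_{\rm cx}Y$, $X\le_{\rm icx}Y$ or $X\le_{\rm icv}Y$ if $\E f(X)\le \E f(Y)$ for every $f$ that is, respectively, increasing, convex, increasing convex or increasing concave, whenever the expectations exist.
\end{definition}

We use standard facts about these orders from M\"uller and Stoyan \cite{must}. In particular, the likelihood ratio order implies the usual stochastic order, and the usual stochastic order of random vectors can be tested on bounded continuous increasing functions.

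\begin{definition}
We write $\bs x\preceq_{\rm w}\bs y$ if $\sum_{i\le k}x_{[i]}\le\sum_{i\le k}y_{[i]}$ for all $k$, and $\bs x\preceq^{\rm w}\bs y$ if $\sum_{i\le k}x_{i:n}\ge\sum_{i\le k}y_{i:n}$ for all $k$.
\end{definition}

\begin{lemma}[Marshall et al.\ \cite{moa}, Theorem 5.A.2]\label{maj}
If $\bs x\preceq_{\rm w}\bs y$ and $g$ is increasing and convex, or if $\bs x\preceq^{\rm w}\bs y$ and $g$ is decreasing and convex, then $(g(x_1),\ldots,g(x_n))\preceq_{\rm w}(g(y_1),\ldots,g(y_n))$.
\end{lemma}

Summation by parts will be used in the following form:
\begin{equation}\label{abel}
a_1\ge\cdots\ge a_n\ge0\ \text{ and }\ \sum_{i\le k}z_i\ge0\ \text{ for all }k\quad\Longrightarrow\quad\sum_{i=1}^n a_iz_i\ge0 .
\end{equation}

\begin{definition}
Let $\bs U$ and $\bs V$ be independent random vectors whose distribution functions are copulas $C$ and $D$. For $\bs p\in[0,1]^n$ and distribution functions $F_1,\ldots,F_n$ on $\R_+$, the \emph{portfolio} $(\bs p,\bs F)$ has the claims
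\[
Y_i=I_iX_i,\qquad I_i=\mathbf 1\{V_i>1-p_i\},\qquad X_i=F_i^{-1}(U_i).
\]
It is \emph{ordered} if $p_1\ge\cdots\ge p_n$ and $\Fb_1(x)\ge\cdots\ge\Fb_n(x)$ for all $x$. For $\bs p\ne\bs0$, the \emph{homogenized portfolio} $\bs Y^\circ$ has the same copulas, and all of its policies have the parameters
\[
p^\circ=\frac1n\sum_{i=1}^np_i,\qquad F^\circ=\frac{\sum_ip_iF_i}{\sum_ip_i}.
\]
\end{definition}

Thus the law of each $Y_i^\circ$ is the average of the laws of $Y_1,\ldots,Y_n$. When $D$ is the independence copula, we recover the main model of \cite{ntd}. When $\bs p=(1,\ldots,1)$, the copula $C$ links the claims themselves, which may have atoms at zero.

\begin{definition}
Let $\SC$ be the class of symmetric increasing functions $\phi:\R_+^n\to\R$ that are submodular,
\[
\phi(\bs y\vee\bs y')+\phi(\bs y\wedge\bs y')\le\phi(\bs y)+\phi(\bs y'),
\]
and left-continuous, in the sense that $\phi(\bs y^{(m)})\to\phi(\bs y)$ whenever $\bs y^{(m)}\uparrow\bs y$.
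\end{definition}

A function in $\SC$ is bounded below by $\phi(\bs0)$, so its expectation exists in $(-\infty,\infty]$. An increasing concave function of an increasing submodular function is submodular. Hence $\SC$ contains $f(N_x)$ and $f(L_k)$ for every increasing concave $f:\R\to\R$, where
\[
N_x(\bs y)=\#\{i:y_i>x\},\qquad L_k(\bs y)=\sum_{i\le k}y_{[i]}=\int_0^\infty\min\{k,N_x(\bs y)\}\,dx .
\]

The next notion is due to Block, Savits and Shaked \cite{bss}. It is also the positive regression dependence used in multiple testing; see Benjamini and Yekutieli \cite{by}.

\begin{definition}
A copula $C$ is \emph{positively dependent through stochastic ordering} (PDS) if, for $\bs U\sim C$, every $i$ and every bounded increasing Borel function $g$, the function $u\mapsto\E[g(\bs U_{-i})\mid U_i=u]$ has an increasing version. Equivalently, $u\mapsto\E[g(\bs U_{-i})\mathbf 1\{U_i>u\}]$ is concave on $[0,1]$.
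\end{definition}

The independence copula, the comonotone copula and all Gaussian copulas with non-negative correlations are PDS. The class is closed under mixtures and under passage to the survival copula. We shall smooth its members by the Bernstein approximation of Sancetta and Satchell \cite{sas}.

\begin{lemma}\label{bern}
Every exchangeable PDS copula is a pointwise limit of exchangeable PDS copulas with polynomial densities.
\end{lemma}

\begin{proof}
Let $\bs U\sim C$ and $K_i=\lceil mU_i\rceil$. Given $\bs U$, let $\tilde U_1,\ldots,\tilde U_n$ be independent, with $\tilde U_i\sim{\rm Beta}(K_i,m+1-K_i)$. The vector $\tilde{\bs U}$ is exchangeable, has uniform margins and a polynomial density, and tends to $\bs U$ in probability as $m\to\infty$.

Let $g$ be bounded and increasing. Then $\E[g(\tilde{\bs U}_{-i})\mid\bs U]$ is an increasing function of $\bs U_{-i}$, so $\E[g(\tilde{\bs U}_{-i})\mid K_i=k]$ is increasing in $k$ by PDS. The variables $\tilde U_i$ and $\tilde{\bs U}_{-i}$ are independent given $K_i$. Given $\tilde U_i=u$, the variable $K_i-1$ is binomial with parameters $m-1$ and $u$, and this law is stochastically increasing in $u$. Hence $\E[g(\tilde{\bs U}_{-i})\mid\tilde U_i=u]$ is increasing in $u$.
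\end{proof}

Let $e_j$ be the $j$th elementary symmetric polynomial, with $e_0=1$, and with $e_j=0$ if $j$ is negative or exceeds the number of variables.

\begin{lemma}\label{newton}
For $\bs w\in(0,\infty)^m$ and $1\le j\le m$, the ratio $e_{j-1}(\bs w)/e_j(\bs w)$ is increasing in $j$, decreasing in each $w_i$, and homogeneous of degree $-1$.
\end{lemma}

\begin{proof}
Newton's inequalities give $e_{j-1}e_{j+1}\le e_j^2$, which is the first assertion. The derivative of the ratio in $w_i$ has the sign of $e_{j-2}(\bs w_{-i})e_j(\bs w_{-i})-e_{j-1}(\bs w_{-i})^2\le0$. Homogeneity is clear.
\end{proof}

We now describe the factor models used for the crossing theorem.

\begin{definition}
Let $J$ be an open interval and $\mathcal T$ an interval. A family $\{H_\theta:\theta\in\mathcal T\}$ of distribution functions on $J$ is \emph{regular} if each $H_\theta$ has a positive, continuously differentiable density $h_\theta$ on $J$, and $\theta\mapsto H_\theta(z)$ is continuous and strictly decreasing for every $z\in J$.

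Let $\Theta$ have a distribution $\pi$ on $\mathcal T$ and, given $\Theta=\theta$, let $Z_1,\ldots,Z_n$ be independent with distribution function $H_\theta$. The copula $C_\pi$ of $(Z_1,\ldots,Z_n)$ is called a \emph{factor copula} of the family.
\end{definition}

\begin{definition}
Let $r_\theta=h_\theta/\Hb_\theta$ be the hazard rate and $\rt_\theta=h_\theta/H_\theta$ the reversed hazard rate. A regular family has the \emph{relative ageing property} (RA) if both are totally positive of order two in $(\theta,z)$, that is, if
\[
r_{\theta'}/r_\theta\quad\text{and}\quad\rt_{\theta'}/\rt_\theta\quad\text{are increasing on $J$ whenever }\theta<\theta'.
\]
\end{definition}

The name comes from reliability theory, where monotone hazard ratios describe relative ageing; see Sengupta and Deshpande \cite{sd}.

\begin{lemma}\label{mlr}
Consider a regular family. If $h_{\theta'}/h_\theta$ is increasing whenever $\theta<\theta'$, then all its factor copulas are exchangeable and PDS. This is the case if the family is RA.
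\end{lemma}

\begin{proof}
Exchangeability is clear. A monotone likelihood ratio makes the law of $\Theta$ given $Z_i=z$ stochastically increasing in $z$. Also, $\E[g(\bs Z_{-i})\mid\Theta=\theta]$ is increasing in $\theta$ for increasing $g$. These two facts and conditional independence give PDS.

Under RA, the functions $\alpha=\rt_\theta/\rt_{\theta'}$ and $\beta=r_\theta/r_{\theta'}$ are decreasing, and $\alpha\le\beta$ because $H_{\theta'}\le H_\theta$. Since $H_\theta$ is increasing, $h_\theta/h_{\theta'}=\alpha H_\theta+\beta(1-H_\theta)$ is decreasing.
\end{proof}

\begin{lemma}\label{nef}
Let $f$ be positive, log-concave and continuously differentiable on $J$, and let $\int_Je^{\theta z}f(z)\,dz$ be finite for $\theta$ in an open interval $\mathcal T$. Then the family $h_\theta(z)\propto e^{\theta z}f(z)$ is regular and RA. Consequently, the following are factor copulas of RA families:
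\begin{itemize}
\item[{\rm(i)}] the Gaussian copula with all correlations equal to $\varrho\in[0,1)$;
\item[{\rm(ii)}] every completely monotone Archimedean copula, that is, $\psi\big(\sum_i\psi^{-1}(u_i)\big)$ with $\psi$ the Laplace transform of a positive random variable;
\item[{\rm(iii)}] the survival copulas of those in {\rm(ii)}.
\end{itemize}
\end{lemma}

\begin{proof}
Regularity follows from dominated convergence and the strictly increasing likelihood ratio. Put $f=0$ outside $J$, and let $\theta<\theta'$. Since $1/r_\theta(z)=\int_0^\infty e^{\theta s}f(z+s)\,ds/f(z)$, and similarly for $\rt_\theta$, we have
\[
\frac{r_\theta(z)}{r_{\theta'}(z)}=\E\, e^{(\theta'-\theta)S_z},\qquad
\frac{\rt_\theta(z)}{\rt_{\theta'}(z)}=\E\, e^{-(\theta'-\theta)\tilde S_z},
\]
where $S_z$ and $\tilde S_z$ have densities on $(0,\infty)$ proportional to $e^{\theta s}f(z+s)$ and $e^{-\theta s}f(z-s)$. By log-concavity, as $z$ grows, $S_z$ decreases and $\tilde S_z$ increases in the likelihood ratio order. So both displayed ratios are decreasing, which is RA.

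For (i), let $f$ be the standard normal density and $\Theta\sim N(0,\varrho/(1-\varrho))$. For (ii), take $f=1$ on $(-\infty,0)$, so that $H_\theta(z)=e^{\theta z}$ with $\theta>0$, and let $\Theta$ have Laplace transform $\psi$. This is the frailty construction of Marshall and Olkin \cite{mo}. For (iii), take $f=1$ on $(0,\infty)$ and let $-\Theta$ have Laplace transform $\psi$.
\end{proof}

Case (ii) includes the Clayton, Gumbel--Hougaard, Frank and Ali--Mikhail--Haq copulas with positive dependence. A regular location family $H(z-\theta)$, $\theta\in\R$, is RA exactly when the hazard rate and the reversed hazard rate of $H$ are log-concave. The logistic distribution is an example.

\section{Main results}\label{s3}

Our first theorem compares two portfolios of any size through all functions in $\SC$. Below, $\Fb^*_{[i]}(x)$ is the $i$th largest of $\Fb_1^*(x),\ldots,\Fb_n^*(x)$. The starred portfolio need not be ordered.

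\begin{theorem}\label{main}
Let $\bs Y$ and $\bs Y^*$ be the claims of portfolios $(\bs p,\bs F)$ and $(\bs p^*,\bs F^*)$ with common copulas $C$ and $D$. Suppose that
\begin{itemize}
\item[{\rm(i)}] $C$ and $D$ are exchangeable and PDS;
\item[{\rm(ii)}] $(\bs p,\bs F)$ is ordered;
\item[{\rm(iii)}] for all $x\ge0$ and $k=1,\ldots,n$,
\begin{equation}\label{cond}
\sum_{i\le k}p^*_{[i]}\Fb^*_{[i]}(x)\le\sum_{i\le k}p_i\Fb^*_{[i]}(x)\le\sum_{i\le k}p_i\Fb_i(x).
\end{equation}
\end{itemize}
Then $\E\phi(\bs Y^*)\le\E\phi(\bs Y)$ for every $\phi\in\SC$.

Given {\rm(ii)}, condition {\rm(iii)} holds for $\bs Y^*=\bs Y^\circ$. It also holds whenever
\begin{equation}\label{simple}
\bs p^*\preceq_{\rm w}\bs p\quad\text{and}\quad(\Fb^*_1(x),\ldots,\Fb^*_n(x))\preceq_{\rm w}(\Fb_1(x),\ldots,\Fb_n(x))\ \text{ for all }x\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: discretization and smoothing.} Replace every severity $X$ by $\min\{m,2^{-m}\lfloor2^mX\rfloor\}$, which increases to $X$ as $m\to\infty$. At a given $x\ge0$, the new survival functions either all vanish or equal the left limits of the old ones at a common positive point. So (ii) and (iii) are preserved. By monotone convergence, we may therefore assume that all severities take values in a finite set $0=x_0<x_1<\cdots<x_\nu$.

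Put $q_{il}=\P(X_i\ge x_l)=\Fb_i(x_{l-1})$ for $1\le l\le\nu$, and $W_i=(V_i,U_i)$. Then $(W_1,\ldots,W_n)$ is exchangeable, and $Y_i=y_i(W_i)$ almost surely, where
\[
y_i(v,u)=\mathbf 1\{v>1-p_i\}\sum_{l=1}^\nu(x_l-x_{l-1})\mathbf 1\{u>1-q_{il}\}.
\]
Define $q^*_{il}$ and $y_i^*$ in the same way. Both expectations are now finite linear combinations of probabilities of boxes. By Lemma \ref{bern}, we may assume that $C$ and $D$ have polynomial densities.

\emph{Step 2: sorting the starred portfolio.} For independent variables, a sorting step of this kind appears in \cite{ms}. Consider policies 1 and 2, and suppress the other arguments of $\phi$. Put
\[
a=y_1^*(W_1),\quad b=y_2^*(W_1),\quad c=y_1^*(W_2),\quad d=y_2^*(W_2).
\]
Submodularity gives
\[
\phi(a,d)+\phi(b,c)\le\phi(a\vee b,c\wedge d)+\phi(a\wedge b,c\vee d).
\]
By exchangeability and the symmetry of $\phi$, the two terms on the left have equal expectations, and so do the two on the right. Hence $\E\phi(\bs Y^*)$ does not decrease when $(y_1^*,y_2^*)$ is replaced by $(y_1^*\vee y_2^*,y_1^*\wedge y_2^*)$.

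The function $y_1^*\wedge y_2^*$ is the claim function with parameters $p_1^*\wedge p_2^*$ and $q_{1l}^*\wedge q_{2l}^*$. The function $y_1^*\vee y_2^*$ is at most the claim function with parameters $p_1^*\vee p_2^*$ and $q^*_{1l}\vee q^*_{2l}$. As $\phi$ is increasing, giving policy 1 all the maxima and policy 2 all the minima does not decrease $\E\phi(\bs Y^*)$.

Apply this operation in turn to the pairs $(1,2),\ldots,(1,n),(2,3),\ldots,(n-1,n)$. It sorts $\bs p^*$ and each vector $(q^*_{1l},\ldots,q^*_{nl})$ in decreasing order, and leaves \eqref{cond} unchanged. So we may assume that the starred portfolio is ordered.

\emph{Step 3: the gradient.} On the polytope defined by $0\le p_i\le1$ and $1\ge q_{i1}\ge\cdots\ge q_{i\nu}\ge0$, the function $\Psi(\bs p,\bs q)=\E\phi(\bs Y)$ is a polynomial. For $\bs z\in\R_+^{n-1}$, put
\[
\delta_l(\bs z)=\phi(x_l,\bs z)-\phi(x_{l-1},\bs z),\qquad
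\Lambda_{il}(v,u)=\E[\delta_l(\bs Y_{-i})\mid W_i=(v,u)],
\]
where the conditional expectation is computed from the densities. The function $\delta_l$ is non-negative and symmetric, and it is decreasing by submodularity. From $\phi(\bs Y)=\phi(0,\bs Y_{-i})+\sum_l\mathbf 1\{Y_i\ge x_l\}\delta_l(\bs Y_{-i})$ we obtain
\[
\Psi(\bs p,\bs q)=\E\phi(0,\bs Y_{-i})+\sum_{l=1}^\nu\int_{1-p_i}^1\int_{1-q_{il}}^1\Lambda_{il}(v,u)\,du\,dv .
\]
Neither the first term nor $\Lambda_{il}$ involves the parameters of policy $i$. Therefore
\begin{equation}\label{grad}
\frac{\partial\Psi}{\partial q_{il}}=p_iA_{il},\qquad\frac{\partial\Psi}{\partial p_i}=\sum_{l=1}^\nu q_{il}B_{il},
\end{equation}
where
\[
A_{il}=\int_0^1\Lambda_{il}(1-sp_i,1-q_{il})\,ds,\qquad B_{il}=\int_0^1\Lambda_{il}(1-p_i,1-sq_{il})\,ds .
\]
These are identities between polynomials, so they also hold on the boundary of the polytope.

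The variable $\delta_l(\bs Y_{-i})$ is a decreasing function of $(\bs V_{-i},\bs U_{-i})$. Since $\bs V$ and $\bs U$ are independent and PDS, $\Lambda_{il}$ is decreasing in both arguments. Now suppose that the portfolio is ordered, and let $i<j$. Interchanging $W_i$ and $W_j$ gives
\[
\Lambda_{jl}(v,u)=\E\big[\delta_l\big(y_i(W_j),(Y_s)_{s\ne i,j}\big)\,\big|\,W_i=(v,u)\big]\le\Lambda_{il}(v,u),
\]
because $y_i\ge y_j$ and $\delta_l$ is decreasing. Since also $p_i\ge p_j$ and $q_{il}\ge q_{jl}$, at every ordered portfolio we have
\begin{equation}\label{sorted}
A_{1l}\ge\cdots\ge A_{nl}\ge0,\qquad B_{1l}\ge\cdots\ge B_{nl}\ge0 .
\end{equation}

\emph{Step 4: interpolation.} Move along the segment from $(\bs p^*,\bs q^*)$ to $(\bs p,\bs q^*)$, and then along the segment from $(\bs p,\bs q^*)$ to $(\bs p,\bs q)$. Every portfolio on the way is ordered. By \eqref{grad}, the derivatives of $\Psi$ along the two segments are
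\[
\sum_l\sum_iB_{il}\,(p_i-p_i^*)q^*_{il}\qquad\text{and}\qquad\sum_l\sum_iA_{il}\,p_i(q_{il}-q^*_{il}).
\]
Both are non-negative by \eqref{abel}, \eqref{cond} and \eqref{sorted}. This proves the comparison.

It remains to check the two sufficient conditions. By \eqref{abel}, condition \eqref{simple} implies both inequalities in \eqref{cond}. For $\bs Y^\circ$, the first inequality follows from $kp^\circ\le\sum_{i\le k}p_i$. The second says that the $\bs p$-weighted average of all the $\Fb_i(x)$ is at most that of the first $k$ of them, which holds by (ii).
\end{proof}

\begin{remark}
The proof only ever interchanges two policies at a time. Suppose that the policies are divided into sectors, and that $C$ and $D$ are PDS and invariant under permutations within sectors. The approximation in Lemma \ref{bern} keeps these properties, and Steps 2--4 can be carried out sector by sector. The conclusion therefore holds when (ii) and (iii) are assumed within each sector. This covers Gaussian copulas whose correlations are non-negative and depend only on the sectors of the two policies.
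\end{remark}

We next apply Theorem \ref{main} to the usual actuarial quantities. Under a largest claims reinsurance treaty, the reinsurer pays $L_k$ and the insurer retains $R_k=L_n-L_k$. With $L_0=0$, the aggregate claim is $R_0$.

\begin{theorem}\label{act}
Under conditions {\rm(i)--(iii)} of Theorem \ref{main}, for all $x\ge0$ and $1\le k\le n$,
\[
Y^*_{n:n}\le_{\rm st}Y_{n:n},\qquad L_k(\bs Y^*)\le_{\rm icv}L_k(\bs Y),\qquad N_x(\bs Y^*)\le_{\rm icv}N_x(\bs Y).
\]
Suppose in addition that the claims have finite means and that $\sum_ip_i\Fb_i=\sum_ip_i^*\Fb_i^*$ on $\R_+$; the latter holds for $\bs Y^*=\bs Y^\circ$. Then
\[
N_x(\bs Y)\le_{\rm cx}N_x(\bs Y^*),\qquad R_k(\bs Y)\le_{\rm icx}R_k(\bs Y^*),\qquad\sum_{i=1}^nY_i\le_{\rm cx}\sum_{i=1}^nY_i^* .
\]
\end{theorem}

\begin{proof}
For the first line, take $\phi=\min\{1,N_x\}$, $\phi=f(L_k)$ and $\phi=f(N_x)$, with $f$ increasing and concave.

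Under the additional assumptions, each of $N_x$ and $L_n$ has the same mean in the two portfolios. This turns the increasing concave comparisons of $N_x$ and $L_n$ into the reversed convex comparisons. Finally, $R_k$ is increasing and supermodular, and hence so is $(R_k-d)_+$ for every real $d$. Its increments are at most those of $L_n$. Thus $L_n-(R_k-d)_+\in\SC$, and Theorem \ref{main} gives $\E(R_k(\bs Y)-d)_+\le\E(R_k(\bs Y^*)-d)_+$.
\end{proof}

So, under these conditions and for a fixed pooled claim distribution, heterogeneity raises the reinsurer's net premium and lowers the insurer's retained risk.

\begin{example}
As in \cite{ntd}, let $\Fb_i=\Fb(\cdot\,;\lambda_i)$ and $\Fb_i^*=\Fb(\cdot\,;\lambda_i^*)$, where $\Fb(x;\lambda)$ is decreasing and convex in $\lambda$. This includes proportional hazard models, transmuted-G models and scale models with a decreasing density. Let $h$ be strictly increasing and concave on $(0,1]$. Suppose that $\lambda_1\le\cdots\le\lambda_n$, $p_1\ge\cdots\ge p_n$, and
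\[
\bs\lambda^*\preceq^{\rm w}\bs\lambda,\qquad(h(p_1^*),\ldots,h(p_n^*))\preceq_{\rm w}(h(p_1),\ldots,h(p_n)).
\]
Lemma \ref{maj} gives \eqref{simple}. Hence the first line of Theorem \ref{act} holds for every $n$ and all exchangeable PDS copulas $C$ and $D$. Theorem 3.3 of \cite{ntd} is the comparison of the largest claims for $n=2$ and independent occurrences, under a different condition on $C$.
\end{example}

The next theorem shows that the assumption on the severity copula is exactly the right one. Here all occurrence probabilities equal one, so that $\bs Y=\bs X$.

\begin{theorem}\label{char}
For an $n$-dimensional copula $C$, the following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] $C$ is exchangeable and PDS.
\item[{\rm(b)}] $\E\phi(\bs X^*)\le\E\phi(\bs X)$ for all $\phi\in\SC$, whenever $\bs X$ and $\bs X^*$ have copula $C$, the margins of $\bs X$ are pairwise comparable in the usual stochastic order, and
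\begin{equation}\label{wm}
(\Fb^*_1(x),\ldots,\Fb^*_n(x))\preceq_{\rm w}(\Fb_1(x),\ldots,\Fb_n(x))\quad\text{for all }x\ge0 .
\end{equation}
\item[{\rm(c)}] $C$ is exchangeable, and $\E\phi(\bs X^\circ)\le\E\phi(\bs X)$ for all $\phi\in\SC$ and all ordered $\bs X$ with copula $C$.
\end{itemize}
Moreover, if two sets of margins satisfy $\E\phi(\bs X^*)\le\E\phi(\bs X)$ for all $\phi\in\SC$ under every exchangeable PDS copula, then they satisfy \eqref{wm}.
\end{theorem}

\begin{proof}
After relabelling the policies, Theorem \ref{main} shows that (a) implies (b).

Assume (b). Take Bernoulli margins with $\P(X_i=0)=u_i$ and $\phi=\max$, so that $\E\phi(\bs X)=1-C(\bs u)$. Bernoulli laws are pairwise comparable, and any two permutations of a vector weakly majorize each other. So $C$ is exchangeable. The inequality in (c) is a special case of (b).

Now assume (c). For bounded increasing $g$, put
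\[
K_g(u)=\E[g(\bs U_{-1})\mathbf 1\{U_1>u\}].
\]
We must show that $K_g$ is concave. By exchangeability, $K_g$ does not change when $g$ is averaged over the permutations of its arguments, so we may take $g$ symmetric.

\emph{Step 1: step functions, inside a cell.} Take a grid $0=\gamma_0<\cdots<\gamma_m=1$. Put $\kappa(u)=l$ for $u\in(\gamma_l,\gamma_{l+1}]$, and $\kappa(0)=0$. Let
\[
g(u_2,\ldots,u_n)=G(\kappa(u_2),\ldots,\kappa(u_n)),
\]
where $G$ is symmetric and increasing on $\{0,\ldots,m-1\}^{n-1}$. Fix $s\in\{0,\ldots,m-1\}$. Let $\sigma(y)=y-\mathbf 1\{y>s\}$, which merges the levels $s$ and $s+1$, and let $\sigma$ act coordinatewise on vectors. On $\{0,\ldots,m\}^n$ define the symmetric function
\[
\phi(\bs y)=c_1\sum_iy_i-c_2\sum_{i<j}\sigma(y_i)\sigma(y_j)-\sum_i\mathbf 1\{y_i>s\}\,G(\sigma(\bs y_{-i})).
\]

Consider the mixed second difference of $\phi$ under unit steps in two coordinates $i\ne j$. If $y_i=s$, the first difference in coordinate $i$ is $c_1-G(\sigma(\bs y_{-i}))$. This is decreasing in $y_j$, so the mixed difference is non-positive. The same holds if $y_j=s$. In every other case the mixed difference is $-c_2$ plus a quantity bounded in terms of $n$ and $G$. So $\phi$ is submodular for large $c_2$, and it is then increasing for large $c_1$. Composing each coordinate with $y\mapsto\min\{\lceil y\rceil,m\}$ extends $\phi$ to a member of $\SC$.

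Choose $u_1\le\cdots\le u_n$ in $[\gamma_s,\gamma_{s+1}]$, with average $\bar u$, and put $X_i=\kappa(U_i)+\mathbf 1\{U_i>u_i\}$. This portfolio is ordered, and its homogenization is obtained by replacing every $u_i$ by $\bar u$. We have $\sigma(X_i)=\kappa(U_i)$ and $\{X_i>s\}=\{U_i>u_i\}$. So the first two sums in $\phi$ have the same expectations for $\bs X$ and $\bs X^\circ$, and (c) becomes
\[
\sum_{i=1}^nK_g(u_i)\le nK_g(\bar u).
\]
Taking $n-2$ of the points equal to the midpoint of the other two shows that $K_g$ is midpoint concave on $[\gamma_s,\gamma_{s+1}]$. Being continuous, it is concave there.

\emph{Step 2: step functions, across grid points.} For small $\varepsilon>0$, let $g_\varepsilon$ be obtained from $g$ by moving each interior grid point from $\gamma_l$ to $\gamma_l-\varepsilon$. Then $g_\varepsilon\ge g$ and $\E[(g_\varepsilon-g)(\bs U_{-1})]\to0$ as $\varepsilon\to0$. Let $f(u)$ and $f_\varepsilon(u)$ be the conditional expectations of $g(\bs U_{-1})$ and $g_\varepsilon(\bs U_{-1})$ given $U_1=u$. Then $f\le f_\varepsilon$ almost everywhere, and $f_\varepsilon\to f$ in $L^1$. By Step 1, each of them can be chosen increasing on the open cells of its own grid.

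Fix $1\le l<m$. For almost all $u\in(\gamma_l-\varepsilon,\gamma_l)$ and all $u'\in(\gamma_l,\gamma_{l+1}-\varepsilon)$,
\[
f(u)\le f_\varepsilon(u)\le f_\varepsilon(u').
\]
Hence $f(\gamma_l-)\le f_\varepsilon(u')$. Letting $\varepsilon\to0$ along a sequence for which $f_\varepsilon\to f$ almost everywhere gives $f(\gamma_l-)\le f(\gamma_l+)$. So $f$ has an increasing version on $(0,1)$, and $K_g$ is concave on $[0,1]$.

\emph{Step 3: general $g$.} By uniform approximation, $K_g$ is concave for every continuous increasing $g$. Equivalently, for $0\le a<b<c\le1$,
\[
\E[g(\bs U_{-1})\mid a<U_1\le b]\le\E[g(\bs U_{-1})\mid b<U_1\le c].
\]
Continuous functions determine the usual stochastic order, so this inequality holds for all bounded increasing Borel $g$. This proves (a).

For the last assertion, take the comonotone copula and $\phi=\min\{k,N_x\}$. Then $\E\phi(\bs X)=\sum_{i\le k}\Fb_{[i]}(x)$, and similarly for $\bs X^*$.
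\end{proof}

The converse concerns the whole class $\SC$. A single function, such as the largest claim, may need less than PDS. However, without PDS the comparison can already fail for the aggregate claim under a standard copula.

\begin{example}\label{ext}
Let $C$ be a non-degenerate exchangeable Student $t$ copula with $\nu<\infty$ degrees of freedom and correlation $\varrho$. Let $t_\nu$ be the Student distribution function. For $u=t_\nu(x)$ and $b=t_\nu(y)$,
\[
\P(U_2\le b\mid U_1=u)=t_{\nu+1}\left(\sqrt{\frac{\nu+1}{1-\varrho^2}}\;\frac{y-\varrho x}{\sqrt{\nu+x^2}}\right).
\]
The derivative in $x$ has the sign of $-\varrho\nu-xy$. Fix $b<1/2$, so that $y<0$. Then $K(u)=\P(U_1>u,U_2>b)$ is strictly convex on some interval $(u_0,1)$ with $u_0>b$.

Choose $u_1\le\cdots\le u_n$ in this interval, not all equal, and let $X_i=\mathbf 1\{U_i>b\}+\varepsilon\mathbf 1\{U_i>u_i\}$. This portfolio is ordered, and
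\[
{\rm Var}\Big(\sum_iX_i\Big)-{\rm Var}\Big(\sum_iX_i^\circ\Big)=2\varepsilon(n-1)\sum_i\big[K(u_i)-K(\bar u)\big]+O(\varepsilon^2).
\]
The right side is positive for small $\varepsilon>0$. So the homogenized portfolio understates the variance.
\end{example}

We turn to the crossing theorem, which concerns each order statistic separately. Let $\bs U$ have a factor copula of a regular family. For $\bs q\in[0,1]^n$ and $1\le k\le n$, put
\[
Q_k(\bs q)=\P\big(\#\{i:U_i>1-q_i\}\ge k\big).
\]
This is the probability of at least $k$ successes in $n$ dependent trials with success probabilities $q_1,\ldots,q_n$. The function $q\mapsto Q_k(q,\ldots,q)$ increases continuously and strictly from 0 to 1. So there is a unique number $M_k(\bs q)$ with
\[
Q_k\big(M_k(\bs q),\ldots,M_k(\bs q)\big)=Q_k(\bs q),
\]
and it is continuous in $\bs q$. It is the common success probability that reproduces the $k$th tail probability. For independent trials, $M_k(\varepsilon\bs q)/\varepsilon$ tends to $\big(e_k(\bs q)/\binom nk\big)^{1/k}$ as $\varepsilon\to0$. Maclaurin's inequalities are thus a limiting case of the next theorem.

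\begin{theorem}\label{chain}
For a regular family $\{H_\theta\}$, the following statements are equivalent.
\begin{itemize}
\item[{\rm(a)}] The family is RA.
\item[{\rm(b)}] For every $n\ge2$, every factor distribution $\pi$ and every $\bs q\in[0,1]^n$,
\begin{equation}\label{mac}
M_1(\bs q)\ge M_2(\bs q)\ge\cdots\ge M_n(\bs q).
\end{equation}
\end{itemize}
In particular, \eqref{mac} holds for all the copulas listed in Lemma \ref{nef}.
\end{theorem}

\begin{proof}
We work with thresholds for the variables $Z_i$. For $\bs t\in J^n$, let $P_k(\bs t)=\P(\#\{i:Z_i>t_i\}\ge k)$, and define $m_k(\bs t)$ by $P_k(m_k,\ldots,m_k)=P_k(\bs t)$. If $q_i=\P(Z_i>t_i)$, then $M_k(\bs q)=\P(Z_1>m_k(\bs t))$. By continuity in $\bs q$, the chain \eqref{mac} on $[0,1]^n$ is equivalent to
\begin{equation}\label{mk}
m_1(\bs t)\le\cdots\le m_n(\bs t)\quad\text{for all }\bs t\in J^n .
\end{equation}

The number $P_k(\bs t)$ is the $\pi$-integral of a bounded continuous function of $\theta$, and $P_k$ is strictly decreasing on the diagonal. Hence $m_k(\bs t)$ is continuous under weak convergence of $\pi$, and it is enough to consider $\pi$ with finite support. Then $P_k$ is symmetric and twice continuously differentiable, and
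\begin{equation}\label{dk}
-\frac{\partial P_k}{\partial t_i}=d_i(k):=\int d_i(k,\theta)\,\pi(d\theta)>0,
\end{equation}
where
\[
d_i(k,\theta)=h_\theta(t_i)\,\P\big(\#\{j\ne i:Z_j>t_j\}=k-1\,\big|\,\Theta=\theta\big).
\]

Assume (a), and let $t_1\le\cdots\le t_n$. The main point is to prove that
\begin{equation}\label{ratio}
d_n(k)/d_1(k)\quad\text{is increasing in }k .
\end{equation}

\emph{Step 1: monotonicity in $k$ for a fixed factor.} Fix $\theta$ and put
\[
a_i=\frac1{\rt_\theta(t_i)},\qquad b_i=\frac1{r_\theta(t_i)},\qquad w_i=\frac{b_i}{a_i}=\frac{\Hb_\theta(t_i)}{H_\theta(t_i)}.
\]
Write $E_j=e_j(w_2,\ldots,w_{n-1})$ and $c=h_\theta(t_1)h_\theta(t_n)\prod_{1<j<n}H_\theta(t_j)$. Then
\[
d_n(k,\theta)=c\,(a_1E_{k-1}+b_1E_{k-2}),\qquad d_1(k,\theta)=c\,(a_nE_{k-1}+b_nE_{k-2}).
\]
Therefore
\begin{equation}\label{R}
R(k,\theta):=\frac{d_n(k,\theta)}{d_1(k,\theta)}=\frac{a_1+b_1\rho}{a_n+b_n\rho},\qquad\rho=\frac{E_{k-2}}{E_{k-1}}\in[0,\infty].
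\end{equation}
Here $\rho=0$ for $k=1$, while $\rho=\infty$ and $R=b_1/b_n$ for $k=n$. Since $w_1\ge w_n$, the fraction in \eqref{R} is increasing in $\rho$. By Lemma \ref{newton}, $R(k,\theta)$ is increasing in $k$. This step involves only independent trials, and the same computation appears in Yu \cite{yu}.

\emph{Step 2: monotonicity in the factor.} Let $\theta<\theta'$, and mark the quantities at $\theta'$ by primes. By RA, the ratios $\alpha_i=a_i'/a_i$ and $\beta_i=b_i'/b_i$ are decreasing in $i$. So, for every $j$,
\[
w_j'=\frac{\beta_j}{\alpha_j}\,w_j\le\frac{\beta_1}{\alpha_n}\,w_j .
\]
For $k<n$, Lemma \ref{newton} gives $\rho'\ge(\alpha_n/\beta_1)\rho$; this is trivial for $k=1$. The fraction in \eqref{R}, taken at $\theta'$, is increasing in $\rho'$. Using also $\alpha_1\ge\alpha_n$ and $\beta_n\le\beta_1$, we get
\[
R(k,\theta')\ge\frac{\alpha_1a_1+\alpha_nb_1\rho}{\alpha_na_n+\alpha_n(\beta_n/\beta_1)b_n\rho}\ge\frac{a_1+b_1\rho}{a_n+b_n\rho}=R(k,\theta).
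\]
For $k=n$ we have $R(n,\theta')=(\beta_1/\beta_n)R(n,\theta)\ge R(n,\theta)$.

\emph{Step 3: averaging over the factor.} Define probability measures $\pi_k(d\theta)=d_1(k,\theta)\pi(d\theta)/d_1(k)$. For $k<n$,
\[
\frac{d_1(k+1,\theta)}{d_1(k,\theta)}=\frac{e_k(w_2,\ldots,w_n)}{e_{k-1}(w_2,\ldots,w_n)}.
\]
Every $w_j$ increases with $\theta$, so this ratio increases with $\theta$ by Lemma \ref{newton}. Hence $\pi_{k+1}$ is stochastically larger than $\pi_k$. Steps 1 and 2 now give
\[
\frac{d_n(k)}{d_1(k)}=\int R(k,\cdot)\,d\pi_k\le\int R(k+1,\cdot)\,d\pi_k\le\int R(k+1,\cdot)\,d\pi_{k+1}=\frac{d_n(k+1)}{d_1(k+1)}.
\]
This proves \eqref{ratio}.

\emph{Step 4: passage to the diagonal.} We move only the extreme coordinates, a device also used for independent exponential variables by Bon and P\u{a}lt\u{a}nea \cite{bp}. Fix $k<n$. For $t_1\le a\le b\le t_n$, let $\bs t(a,b)$ have the coordinates $\min\{\max\{t_i,a\},b\}$. The set of pairs $(a,b)$ with
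\[
P_k(\bs t(a,b))=P_k(\bs t)\quad\text{and}\quad P_{k+1}(\bs t(a,b))\ge P_{k+1}(\bs t)
\]
is compact and contains $(t_1,t_n)$. Choose a pair in it that minimizes $b-a$.

Suppose that $a<b$. Let $n_a\ge1$ coordinates of $\bs t(a,b)$ equal $a$, and let $n_b\ge1$ of them equal $b$. The others lie strictly between. By \eqref{dk} and the implicit function theorem, we can raise $a$ slightly and lower $b$ so that $P_k$ stays constant, with
\[
\frac{db}{da}=-\frac{n_a\,d_1(k)}{n_b\,d_n(k)}<0 .
\]
The $d_i$ are evaluated at the current vector, whose coordinates remain in increasing order. Along this curve, \eqref{ratio} gives
\[
\frac{d}{da}P_{k+1}=n_a\left(\frac{d_n(k+1)\,d_1(k)}{d_n(k)}-d_1(k+1)\right)\ge0 .
\]
This contradicts the minimality of $b-a$. Thus $a=b=m_k(\bs t)$, and $P_{k+1}(m_k,\ldots,m_k)\ge P_{k+1}(\bs t)$. It follows that $m_k(\bs t)\le m_{k+1}(\bs t)$, which proves (b).

\emph{Step 5: necessity.} Assume (b). Fix $z\in J$ and let $\bs t^\varepsilon=(z+\varepsilon,z-\varepsilon,z,\ldots,z)$. By symmetry and Taylor's formula,
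\[
m_k(\bs t^\varepsilon)=z+\frac{c_k}{n}\,\varepsilon^2+o(\varepsilon^2),\qquad
c_k=\frac{\partial_{11}P_k-\partial_{12}P_k}{\partial_1P_k}(z,\ldots,z).
\]
So \eqref{mk} forces $c_1\le\cdots\le c_n$.

Put $B_\theta(z)=\binom{n-1}{k-1}\Hb_\theta(z)^{k-1}H_\theta(z)^{n-k}$. By \eqref{dk}, on the diagonal,
\[
\partial_1P_k=-\int h_\theta B_\theta\,d\pi,\qquad
\partial_{11}P_k=-\int(\partial_zh_\theta)B_\theta\,d\pi,\qquad
\partial_{12}P_k=-\int\frac{h_\theta\,\partial_zB_\theta}{n-1}\,d\pi .
\]
We also have
\begin{gather*}
\partial_z\log B_\theta=(n-k)\rt_\theta-(k-1)r_\theta,\\
\partial_z\log\rt_\theta=\partial_z\log h_\theta-\rt_\theta,\qquad\partial_z\log r_\theta=\partial_z\log h_\theta+r_\theta .
\end{gather*}
With $\pi_k(d\theta)\propto h_\theta(z)B_\theta(z)\pi(d\theta)$ as in Step 3, it follows that
\begin{equation}\label{ck}
c_k=\int\left[\frac{n-k}{n-1}\,\partial_z\log\rt_\theta(z)+\frac{k-1}{n-1}\,\partial_z\log r_\theta(z)\right]\pi_k(d\theta).
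\end{equation}

Fix $\theta<\theta'$, and let $w<w'$ be the odds $\Hb(z)/H(z)$ at these two parameters. For each $n$, choose $\pi$ on $\{\theta,\theta'\}$ so that $\pi_1$ gives mass $1/2$ to each point. Then $\pi_2$ gives mass $w'/(w+w')>1/2$ to $\theta'$. By \eqref{ck},
\[
0\le\lim_{n\to\infty}(c_2-c_1)=\left(\frac{w'}{w+w'}-\frac12\right)\partial_z\log\frac{\rt_{\theta'}(z)}{\rt_\theta(z)}.
\]
Since $z$ is arbitrary, $\rt_{\theta'}/\rt_\theta$ is increasing. Next choose $\pi$ so that $\pi_{n-1}$ gives mass $1/2$ to each point. The limit of $c_n-c_{n-1}$ is then the same expression with $r$ in place of $\rt$. So $r_{\theta'}/r_\theta$ is increasing, and (a) holds.
\end{proof}

For claim amounts, the chain \eqref{mac} gives a comparison of all the order statistics, with no assumption on the margins.

\begin{theorem}\label{os}
Let $\bs Y$ and $\bs Y^*$ be the claims of two portfolios. Suppose that
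\begin{itemize}
\item[{\rm(i)}] they have a common severity copula, which is a factor copula of an RA family;
\item[{\rm(ii)}] in both, the occurrence indicators are independent, with the same mean $p\in(0,1]$;
\item[{\rm(iii)}] $F_1^*=\cdots=F_n^*=F^*$, while $F_1,\ldots,F_n$ are arbitrary.
\end{itemize}
Then, for every $x\ge0$, the sign of $\P(Y_{k:n}>x)-\P(Y^*_{k:n}>x)$ is increasing in $k$. Consequently,
\begin{align*}
Y^*_{k:n}\le_{\rm st}Y_{k:n}&\quad\Longrightarrow\quad Y^*_{j:n}\le_{\rm st}Y_{j:n}\ \text{ for all }j\ge k,\\
Y_{k:n}\le_{\rm st}Y^*_{k:n}&\quad\Longrightarrow\quad Y_{j:n}\le_{\rm st}Y^*_{j:n}\ \text{ for all }j\le k.
\end{align*}
\end{theorem}

\begin{proof}
Since $\{Y_{n-k+1:n}>x\}=\{N_x(\bs Y)\ge k\}$, we must show that the sign of
\[
\Delta_k=\P(N_x(\bs Y)\ge k)-\P(N_x(\bs Y^*)\ge k)
\]
is decreasing in $k$. Let $q_i=\Fb_i(x)$ and $\eta_j=\P(N_x(\bs X)\ge j)-\P(N_x(\bs X^*)\ge j)$. The sign of $\eta_j$ is that of $M_j(\bs q)-\Fb^*(x)$, which is decreasing in $j$ by Theorem \ref{chain}. This settles the case $p=1$.

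Let $p<1$. Given $\bs X$, the variable $N_x(\bs Y)$ is binomial with parameters $N_x(\bs X)$ and $p$. Conditioning on the position of the $k$th success in a sequence of Bernoulli trials gives
\[
\Delta_k=\sum_{j=k}^n\omega_j\eta_j,\qquad
\Delta_{k+1}=\frac{p}{k(1-p)}\sum_{j=k}^n(j-k)\,\omega_j\eta_j,\qquad
\omega_j=\binom{j-1}{k-1}p^k(1-p)^{j-k},
\]
for $k<n$. If $\eta_k<0$, then all later $\eta_j$ are negative, and so are $\Delta_k$ and $\Delta_{k+1}$. Otherwise, let $j_0>k$ be the first index with $\eta_{j_0}<0$, or $j_0=n+1$ if there is none. Then $(j-j_0)\eta_j\le0$ for all $j\ge k$, so
\[
\Delta_{k+1}\le\frac{p\,(j_0-k)}{k(1-p)}\,\Delta_k .
\]
In both cases, the sign of $\Delta_{k+1}$ is at most that of $\Delta_k$.
\end{proof}

For independent variables, the first implication with $k=1$ and the second with $k=n$ are due to Ma \cite{ma}. Taking the homogenized portfolio as the benchmark gives the dependent form of Hoeffding's crossing theorem. We write ${\rm VaR}_\tau(N)=\min\{j:\P(N\le j)\ge\tau\}$ for $0<\tau<1$.

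\begin{theorem}\label{var}
Under conditions {\rm(i)} and {\rm(ii)} of Theorem \ref{os}, fix $x\ge0$, and let $N=N_x(\bs Y)$ and $N^\circ=N_x(\bs Y^\circ)$. There is $k_0\in\{1,\ldots,n-1\}$ such that
\[
\P(N\ge k)\ge\P(N^\circ\ge k)\ \text{ for }k\le k_0,\qquad\P(N\ge k)\le\P(N^\circ\ge k)\ \text{ for }k>k_0 .
\]
With $\tau_0=\P(N^\circ<k_0)$, we have ${\rm VaR}_\tau(N)\le{\rm VaR}_\tau(N^\circ)$ for $\tau>\tau_0$, and the reverse inequality for $\tau\le\tau_0$.
\end{theorem}

\begin{proof}
The differences $\Delta_1,\ldots,\Delta_n$ of the preceding proof have decreasing signs, and their sum is $\E N-\E N^\circ=0$. So $\Delta_1\ge0\ge\Delta_n$, and $k_0$ exists. Thus $\P(N\le j)\le\P(N^\circ\le j)$ for $j<k_0$, and the reverse holds for $j\ge k_0$. Since ${\rm VaR}_\tau(N^\circ)\ge k_0$ exactly when $\tau>\tau_0$, the statement about quantiles follows.
\end{proof}

For independent trials, Hoeffding also located the crossing next to the mean. This part of his result does not extend. For the Gaussian copula, $M_k(\bs q)\to q_{[k]}$ as $\varrho\to1$. So if $p=1$ and no $q_i$ equals the average of $\bs q$, then for $\varrho$ near one, $k_0$ is the number of $q_i$'s above the average.

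\begin{example}
Take $n=3$ and the survival Clayton copula with parameter one, for which
\[
\P(U_i>1-q_i\text{ for all }i\in A)=\Big(1+\sum_{i\in A}(q_i^{-1}-1)\Big)^{-1}.
\]
For $\bs q=(0.5,0.25,0.1)$, inclusion and exclusion gives $(Q_1,Q_2,Q_3)\approx(0.554,0.225,0.071)$. For the common probability $0.85/3$, the values are approximately $(0.471,0.262,0.116)$. The tails cross once, with $k_0=1$.
\end{example}

The last example shows that PDS does not imply the chain \eqref{mac}.

\begin{example}
Consider the transmuted uniform family $H_\theta(z)=z-\theta z(1-z)$, with $0<z<1$ and $|\theta|\le1$. It is regular, and its densities $1+\theta(2z-1)$ have a monotone likelihood ratio. By Lemma \ref{mlr}, all its factor copulas are exchangeable and PDS. However,
\[
\frac{\rt_1(z)}{\rt_{1/2}(z)}=\frac{2(1+z)}{1+2z}
\]
is strictly decreasing. By Step 5 in the proof of Theorem \ref{chain}, there are an $n$, a factor distribution on $\{1/2,1\}$ and a vector $\bs q$ with $M_1(\bs q)<M_2(\bs q)$. Take a homogeneous benchmark whose success probability lies between these two numbers. The heterogeneous trials are then less likely than the benchmark to produce at least one success, but more likely to produce at least two.
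\end{example}

\section*{Conclusion}

Hoeffding's two comparisons require different kinds of positive dependence. The convexity theorem, stated for the class $\SC$ and stochastically ordered margins, holds exactly for the exchangeable PDS copulas. The crossing theorem, in the form \eqref{mac}, holds for all factor copulas of a regular family exactly when the family is RA. The Gaussian and Archimedean copulas of Lemma \ref{nef} satisfy both, while non-degenerate Student $t$ copulas fail the first. Our crossing results assume independent occurrences with a common probability, and they give no formula for the crossing point.

\end{document}
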